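# The Quantum Capacity with Incoherent Encoding and Decoding Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both the encoder and the decoder are incoherent operations, no algorithm computes the quantum capacity of a memoryless channel, even to within a fixed number of qubits per use. From a Turing machine we construct a finite-dimensional channel with a rational Choi matrix whose capacity with incoherent encoding and unrestricted decoding is a known integer $k$. If the machine halts, an incoherent decoder attains the rate $k$ without error. Otherwise, incoherent codes lose a prescribed number of qubits per use, even if the receiver, but not the sender, is supplied with coherence at a prescribed rate. The dimension of the channel depends on the machine and on these two parameters. It is therefore undecidable whether incoherent decoding costs any rate, although a known single-letter formula fixes the capacity within a factor of two. For the same channels, a maximally incoherent decoder attains the rate $k$ with one use. The proof extracts a finite action of a free group from any reliable sequence of codes with rate close to $k$, and then applies the undecidability of subgroup tests.

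## I. Introduction

Error correction needs superpositions, and the resource theory of coherence makes this need quantitative [2, 3]. Its incoherent operations (IO) cannot create a superposition of reference basis states in any measurement branch. The coherence required to implement a given channel has been studied for IO [4] and for the larger class of maximally incoherent operations (MIO) [5].

Shaya and Baghali Khanian [1] asked how much quantum information survives a noisy channel when the coding maps are IO. For an IO encoder and an unrestricted decoder, they found a single-letter formula for the capacity $Q^{\mathrm{IO,all}}$. They also proved that an IO decoder retains at least half of it:
$$
\tfrac12\,Q^{\mathrm{IO,all}}(\mathcal N)\le Q^{\mathrm{IO,IO}}(\mathcal N)\le Q^{\mathrm{IO,all}}(\mathcal N). \tag{1}
$$
Both ends of this interval occur. They left open how to evaluate $Q^{\mathrm{IO,IO}}$, what decides its position in the interval, and how it responds to a supply of coherence.

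Related work concerns the computability of other capacities. Detecting a positive quantum capacity can take arbitrarily many channel uses [6]. Capacities of channels with memory are uncomputable [7], as is a restricted entanglement-assisted zero-error capacity [8]. Recently, the standard quantum capacity of a memoryless channel was shown to be uncomputable [9]. That result does not settle the question for incoherent codes, because an IO encoder makes the problem easier. The capacity $Q^{\mathrm{IO,all}}$ is computable, and by Eq. (1) one can decide whether $Q^{\mathrm{IO,IO}}$ is positive and compute it within a factor of two.

We show that the remaining gap cannot be closed. Theorem 1 turns a Turing machine into a channel for which the upper bound in Eq. (1) is attained if the machine halts, and is missed by a prescribed amount otherwise. Hence $Q^{\mathrm{IO,IO}}$ has no formula that an algorithm could evaluate for all channels, and no computable hierarchy of upper bounds converges to it (Corollary 2). Both statements persist when the receiver is given maximally coherent qubits at any fixed integer rate. The block length of the shortest exact capacity-achieving code, when one exists, has no computable bound (Corollary 3).

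Our channels are easy to correct once either restriction is relaxed. One use transmits $Q^{\mathrm{IO,all}}$ qubits exactly if the encoder is unrestricted, or if the decoder is MIO. The difficulty lies in finding *incoherent Kraus operators* for the decoder. This amounts to choosing a basis for the systems that it discards, and a good basis can be entangled across channel uses. We show that codes near the full rate organize the channel uses into a labeled graph, whose local structure we can prescribe.

Whether suitable finite graphs exist is undecidable. This is a theorem of Bowen, Chapman, Lubotzky, and Vidick [10, 11], which strengthens $\mathrm{MIP}^*=\mathrm{RE}$ [12]. Our other main tools are the uncertainty relation with quantum memory [13] and the Friedgut–Kalai–Naor theorem [14]. We do not use Ref. [9].

## II. Communication model

### A. Incoherent operations

All systems are finite dimensional and carry a fixed reference basis. Composite systems carry the product basis. An operator is *incoherent* if each of its columns has at most one nonzero entry. A channel is IO if it has a representation by incoherent Kraus operators [2]. It is MIO if it maps diagonal states to diagonal states. Every IO channel is MIO. We write $|\Psi_N\rangle=N^{-1/2}\sum_{j=1}^N|j\rangle$ for the maximally coherent state.

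### B. Codes and capacities

We follow the model of Ref. [1]. An $n$-use code of dimension $M$ for $\mathcal N_{A\to B}$ consists of an encoder $\mathcal E$ from $\mathbb C^M$ to $A^n$ and a decoder $\mathcal D$ from $B^n$ to $\mathbb C^M$. With $|\Phi_M\rangle=M^{-1/2}\sum_i|i\rangle|i\rangle$, its entanglement fidelity is
$$
F_e=\langle\Phi_M|\,\bigl[\mathrm{id}\otimes(\mathcal D\circ\mathcal N^{\otimes n}\circ\mathcal E)\bigr](|\Phi_M\rangle\langle\Phi_M|)\,|\Phi_M\rangle .
$$
The code is *exact* if $F_e=1$. A rate $R$ is achievable if there are codes with $F_e\to1$ and $\liminf n^{-1}\log M\ge R$. The capacity is the supremum of these rates. Its two superscripts name the classes of encoders and decoders, with "all" meaning no restriction.

For $C\ge0$, we also define $Q_C^{\mathrm{IO,IO}}$. Here the IO decoder acts on $B^n$ together with a state $|\Psi_N\rangle$, where $N\le2^{nC}$. The sender receives no coherence. Thus
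$$
Q^{\mathrm{IO,IO}}=Q_0^{\mathrm{IO,IO}}\le Q_C^{\mathrm{IO,IO}}\le Q^{\mathrm{IO,all}} .
$$

### C. Channel dilations and information measures

Let $V:A\to B\otimes E$ be a Stinespring isometry of $\mathcal N$, and let $\rho_x^B$ and $\rho_x^E$ be the marginals of $V|x\rangle$. By Ref. [1, Theorem 1], $Q^{\mathrm{IO,all}}$ is the largest Holevo information of an ensemble $\{p_x,\rho_x^B\}$ whose inputs all have the same $\rho_x^E$.

A channel is *rational* if its Choi matrix has rational entries in the reference bases. Algorithms receive the channel through this matrix. The equality $\rho_x^E=\rho_{x'}^E$ is equivalent to the algebraic condition $\|\mathcal N(|x\rangle\langle x'|)\|_1=1$ [1]. It can therefore be decided, and $Q^{\mathrm{IO,all}}$ is computable for rational channels.

Logarithms have base two. We write $H$ for Shannon entropy, $h_2$ for binary entropy, $S$ for von Neumann entropy, $d$ for Hamming distance, and $[n]=\{1,\dots,n\}$. The Hadamard gate is $\mathsf H$. For a bit string $\alpha$, we put $\mathsf H^\alpha=\bigotimes_t\mathsf H^{\alpha_t}$.

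## III. Uncomputability with incoherent codes

**Theorem 1 (Halting and incoherent decoding).** *There is an algorithm that takes a Turing machine $\mathsf T$ and integers $C\ge0$ and $\gamma\ge1$, and returns a rational channel $\mathcal N$ and an integer $k$ with*
$$
Q^{\mathrm{IO,all}}(\mathcal N)=Q^{\mathrm{IO,MIO}}(\mathcal N)=k
$$
*and the following properties.*

*(a) If $\mathsf T$ halts, then $\mathcal N$ has an exact code of rate $k$ with an IO encoder, an IO decoder, and no coherence supply. Hence $Q^{\mathrm{IO,IO}}(\mathcal N)=Q_C^{\mathrm{IO,IO}}(\mathcal N)=k$.*

*(b) If $\mathsf T$ does not halt, then $Q^{\mathrm{IO,IO}}(\mathcal N)\le Q_C^{\mathrm{IO,IO}}(\mathcal N)\le k-\gamma$.*

The dimension of $\mathcal N$ depends on $\mathsf T$, $C$, and $\gamma$. Part (b) covers all codes with vanishing error, so it is not a statement about zero-error communication.

**Corollary 2 (No computable formula).** *Fix an integer $C\ge0$ and a constant $\gamma_0\ge0$. No algorithm lists, for every rational channel, upper bounds on $Q_C^{\mathrm{IO,IO}}$ whose infimum is at most $Q_C^{\mathrm{IO,IO}}+\gamma_0$. In particular, no algorithm approximates this capacity within a fixed additive error. It is also undecidable whether $Q_C^{\mathrm{IO,IO}}=Q^{\mathrm{IO,all}}$.*

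**Corollary 3 (No computable block length).** *For every computable function $f$, there is a rational channel for which some exact code with IO encoder and IO decoder attains the rate $Q^{\mathrm{IO,IO}}$, but every such code has block length greater than $f(\dim A,\dim B)$.*

These results follow from the three propositions below, as shown in Appendix D.

### A. Channels from label systems

A *label system* $\mathfrak L$ consists of an alphabet $\mathcal L\subseteq\{0,1\}^h$ and three maps
$$
\mathsf u:\mathcal L\to\{0,1\}^m,\qquad \alpha,\beta:\mathcal L\to\{0,1\}^p,
$$
where $\mathsf u$ is onto. We call $\mathsf u(x)$ the *visible part* of the letter $x$, and the pairs of bits $(\alpha_t,\beta_t)$, $t\in[p]$, the *checks*. The maps act on words $x\in\mathcal L^n$ letter by letter. Put
$$
U_x=\mathsf H^{\alpha(x)}\otimes\mathsf H^{\beta(x)} .
$$
This matrix is real, symmetric, and orthogonal. We call the qubits of its first factor *pad qubits* and those of its second factor *hint qubits*.

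The channel $\mathcal N_{\mathfrak L}$ has input basis $|x,s\rangle$, with $x\in\mathcal L$ and $s\in\{0,1\}^p$. Its dilation is
$$
V|x,s\rangle=2^{-p-h/2}\sum_{a,b,j}(-1)^{j\cdot x}\,
\Bigl(|\mathsf u(x),\,s\oplus a,\,b,\,j\rangle\otimes\mathsf H^{\otimes p}|s\rangle\Bigr)_B
\otimes\Bigl(U_x|a,b\rangle\otimes|j\rangle\Bigr)_E , \tag{2}
$$
where $a,b\in\{0,1\}^p$ and $j\in\{0,1\}^h$. All reference bases are computational.

The receiver gets two copies of $s$. One is masked by the pad $a$. The other is written in the Hadamard basis, which an IO decoder cannot simply undo. The hint $b$ may help to remove the pad. The register $j$ erases the rest of $x$ by a Fourier measurement, as in measurement-based uncomputation [18]. The sender can therefore use the rest of $x$ to choose bases without revealing it to the environment.

A *section* of length $n$ assigns to each $u\in\{0,1\}^{mn}$ a word $x_u\in\mathcal L^n$ with $\mathsf u(x_u)=u$. It is *aligned* if, for each check $t$, there is a permutation $\pi_t$ of $[n]$ such that
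$$
\alpha_t\bigl(x_{u,\pi_t(\ell)}\bigr)\oplus\beta_t\bigl(x_{u,\ell}\bigr)\ \text{ is independent of } u\ \text{ for every }\ell\in[n]. \tag{3}
$$

**Proposition 4 (Codes at the full rate).** *Let $k=m+p$. Then $Q^{\mathrm{IO,all}}(\mathcal N_{\mathfrak L})=k$. One use transmits $k$ qubits exactly with an IO encoder and an MIO decoder, and also with an unrestricted encoder and an IO decoder. If $\mathfrak L$ has an aligned section of length $n$, then $n$ uses transmit $nk$ qubits exactly with an IO encoder and an IO decoder.*

Condition (3) pairs each pad qubit with a hint qubit, possibly from another use, whose basis changes together with its own. The decoder discards each pair in a suitably rotated Bell basis. Bell states are perfectly correlated in both bases, as in entanglement-based key distribution [17]. In each branch of the decoder, the hint then determines the pad (Appendix B 1).

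### B. Codes near the full rate

For two words, define
$$
D(x,x')=d\bigl(\beta(x),\beta(x')\bigr)-d\bigl(\alpha(x),\alpha(x')\bigr).
$$
This quantity vanishes on an aligned section. We call $\mathcal C\subseteq\mathcal L^n$ an *$\varepsilon$-expanding set* of length $n$ if
$$
|\mathsf u(\mathcal C)|\ge2^{n(m-\varepsilon)}\qquad\text{and}\qquad D(x,x')\ge-\varepsilon n\quad\text{for all }x,x'\in\mathcal C. \tag{4}
$$
Let $\mathfrak L^{(r)}$ be the system obtained by repeating every check $r$ times.

**Proposition 5 (Converse).** *Let $0<\varepsilon\le1$, $C\ge0$, and $r\ge4(h+C+2)/\varepsilon$. If $\mathfrak L$ has no $\varepsilon$-expanding set of any length, then*
$$
Q_C^{\mathrm{IO,IO}}\bigl(\mathcal N_{\mathfrak L^{(r)}}\bigr)\le m+rp-\varepsilon .
$$

From an arbitrary IO decoder, the proof extracts one state of the pad and hint qubits in which the hint nearly determines the pad for many codewords. By the uncertainty relation, two such codewords differ in almost as many hint bases as pad bases. The sender might also try to signal through the choice of bases. This conveys at most $h$ bits per use, which is negligible for large $r$ (Appendix B 2).

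### C. Relation to subgroup tests

Let $\Gamma$ be a ball of radius at least one around the identity in a finitely generated free group. Let $\mathcal P$ be a family of subsets of $\Gamma$. Given an action of the free group on $[n]$, a point $\ell$ *passes* the test $(\Gamma,\mathcal P)$ if
$$
\{g\in\Gamma:g\ell=\ell\}\in\mathcal P .
$$
Otherwise it *fails*. These are subgroup tests in the sense of Ref. [10], with a single challenge.

**Proposition 6 (From tests to label systems).** *There is an algorithm that takes a test $(\Gamma,\mathcal P)$ and a rational $\lambda>0$, and returns a label system $\mathfrak L$ and a rational $0<\varepsilon\le1$ such that the following hold for every $n$.*

*(a) If all points of some action on $[n]$ pass, then $\mathfrak L$ has an aligned section of length $n$.*

*(b) If $\mathfrak L$ has an $\varepsilon$-expanding set of length $n$, then some action on $[n]$ has fewer than $\lambda n$ failing points.*

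The channel uses are the points of the action. In the intended code, the letter at $\ell$ contains a copy of the visible bits at each $g\ell$. Checks of large multiplicity force most claimed copies to be close to single message bits, which defines permutations of the uses. Checks of small multiplicity force these permutations to compose correctly and to have the claimed fixed points (Appendix C).

### D. Relation to the standard capacity

Appending a maximally coherent state of the input dimension to the output turns the standard capacity $Q$ into $Q^{\mathrm{all,IO}}$ [1, Sec. IV B]. The result of Ref. [9] therefore makes both of these capacities uncomputable for channels with algebraic Choi matrices. Theorem 1 settles the remaining case. Of the four capacities in Ref. [1], only $Q^{\mathrm{IO,all}}$ is computable.

## IV. Example

The smallest label systems already show the mechanism. Take $\mathcal L=\{0,1\}$, $\mathsf u(x)=x$, and $\alpha(x)=(x,\dots,x)\in\{0,1\}^p$. Let $\mathcal N_=$ be the channel with $\beta=\alpha$, and let $\mathcal N_0$ be the channel with $\beta=0$.

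For every basis input, these two channels have the same receiver state and the same environment state. Both have $Q^{\mathrm{IO,all}}=Q^{\mathrm{IO,MIO}}=p+1$. The first has an aligned section of length one, whereas the hints of the second cannot follow the pad bases. We show in Appendix B 3 that
$$
Q^{\mathrm{IO,IO}}(\mathcal N_=)=p+1,\qquad Q^{\mathrm{IO,IO}}(\mathcal N_0)\le p+\frac12+\frac1{2p}. \tag{5}
$$
For $p\ge2$, MIO decoding of $\mathcal N_0$ is thus strictly better than IO decoding. The two classes give equal rates for the Fourier and flagged Hadamard channels of Ref. [1].

## V. Discussion and open questions

Restricting the encoder to IO makes the quantum capacity single-letter. Restricting the decoder as well changes it by at most a factor of two, but makes it uncomputable. Consequently, no decidable criterion identifies the channels for which incoherent decoding loses no rate. The trade-off between rate and coherence supplied to the receiver is uncomputable too. Exact formulas that can be evaluated are possible only for special classes of channels.

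Our gap is additive, and the ratio $\gamma/k$ depends on the machine. We do not know whether some algorithm improves on the factor two in Eq. (1). We also do not know whether uncomputability persists in a fixed dimension, with a coherence supply at the sender, or with MIO decoding. Finally, our converse assumes vanishing error, and a strong converse for these channels remains open.

## Appendix A: Technical preliminaries

### 1. Subgroup tests

A subgroup test in Ref. [10] is a rational distribution on finitely many challenges. Each challenge accepts or rejects a point of an action according to which words from a finite list fix it. The value of a finite action is the probability that a random challenge accepts a uniformly random point.

**Theorem A** ([10, Theorem 7.3] combined with [11, Theorem 1.1]). *There is an algorithm that maps a Turing machine to a subgroup test and a rational $\lambda>0$. If the machine halts, some finite action has value one. Otherwise, every finite action has value at most $1-\lambda$.*

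Choose a ball $\Gamma$ containing all the listed words. Let $\mathcal P$ consist of the subsets of $\Gamma$ accepted by every challenge of positive probability. If the machine halts, all points of some finite action pass $(\Gamma,\mathcal P)$. Otherwise, at least a fraction $\lambda$ of the points fail in every finite action.

### 2. Entropy inequalities

Let $\rho_{PT}$ be a state in which $P$ consists of $|P|$ qubits. Let $\mathsf A$ and $\mathsf A'$ be the outcomes of measuring $P$ in two mutually unbiased bases. The uncertainty relation of Ref. [13] states that
$$
S(\mathsf A|T)+S(\mathsf A'|T)\ge|P|+S(P|T). \tag{A1}
$$

We also use Fano's inequality for lists. Suppose that $\mathsf I$ takes $M$ values and that, except with probability at most $\delta$, it lies in a list determined by $Y$ of size at most $L\ge1$. Conditioning on whether this happens gives
$$
H(\mathsf I|Y)\le1+\log L+\delta\log M. \tag{A2}
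$$

### 3. Boolean functions

Let $\Omega$ be a finite set and let $\xi$ be uniform on $\{0,1\}^\Omega$. For a Boolean function $f$, let $\hat f(S)$, $S\subseteq\Omega$, be the Fourier coefficients of $(-1)^f$. Their squares sum to one. Put $\mathbf W_1[f]=\sum_{|S|=1}\hat f(S)^2$. For a random string $\zeta$ independent of $\xi$, the Fourier expansion gives
$$
\partial f:=\Pr[f(\xi)\ne f(\xi\oplus\zeta)]
=\frac12\sum_S\hat f(S)^2\Bigl(1-\mathbb E\prod_{\omega\in S}(-1)^{\zeta_\omega}\Bigr). \tag{A3}
$$

**Theorem B** (Friedgut, Kalai, and Naor [14]; see [15, Sec. 2.5]). *There is a universal constant $K$ such that, for every Boolean $f$, some $\omega\in\Omega$ and $\sigma\in\{0,1\}$ satisfy $\Pr[f(\xi)\ne\xi_\omega\oplus\sigma]\le K(1-\mathbf W_1[f])$.*

Finally, let $\mathcal U\subseteq\{0,1\}^\Omega$ be nonempty, and put $\bar d=\mathbb E\,d(\xi,\mathcal U)$. The bounded differences inequality [19], applied to the distance from $\mathcal U$, gives
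$$
\Pr[\xi\in\mathcal U]\le\exp\bigl(-2\bar d^{\,2}/|\Omega|\bigr). \tag{A4}
$$

## Appendix B: Proofs for the channels

Equation (2) keeps its form for $V^{\otimes n}$, with all strings $n$ times as long. We use the same symbols for these strings.

### 1. Achievability

*Proof of Proposition 4.* In the inner product of $V|x,s\rangle$ and $V|x',s'\rangle$, the receiver's registers force $s=s'$ and equal values of $a,b,j$. The sum of $(-1)^{j\cdot(x\oplus x')}$ over $j$ then factors out and vanishes unless $x=x'$. Each $V|x,s\rangle$ has unit norm, so $V$ is an isometry.

For fixed $(x,s)$, Eq. (2) is a Schmidt decomposition with equal coefficients. The environment state is maximally mixed for every input. The receiver's state depends only on $(\mathsf u(x),s)$, and different pairs give orthogonal states. There are $2^k$ pairs, so Ref. [1, Theorem 1] gives $Q^{\mathrm{IO,all}}=k$.

*An exact code for every section.* Fix a section of length $n$ and use the IO encoder $|u,s\rangle\mapsto|x_u,s\rangle$. Define a unitary $G$ on $B^n$ by
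$$
G\bigl(|u,s\oplus a,b,j\rangle\otimes\mathsf H^{\otimes np}|s\rangle\bigr)
=(-1)^{j\cdot x_u}\,|u,s\rangle\otimes U_{x_u}|a,b\rangle\otimes|j\rangle .
$$
Since $U_{x_u}$ is real and orthogonal, $U_{x_u}\otimes U_{x_u}$ fixes $\sum_{a,b}|a,b\rangle|a,b\rangle$. Hence
$$
(G\otimes I_{E^n})V^{\otimes n}|x_u,s\rangle=|u,s\rangle\otimes2^{-n(p+h/2)}\sum_{a,b,j}|a,b,j\rangle|a,b,j\rangle .
$$
Applying $G$ and keeping only $|u,s\rangle$ is therefore an exact decoder. On a reference basis state,
$$
G\,|u,z,b,j\rangle|\kappa\rangle
=\pm2^{-np/2}\sum_s(-1)^{\kappa\cdot s}\,|u,s\rangle\otimes U_{x_u}|z\oplus s,b\rangle\otimes|j\rangle . \tag{B1}
$$
The discarded vectors are orthogonal for different $s$. The decoded state is thus diagonal, and the decoder is MIO. Sections of length one exist because $\mathsf u$ is onto.

*Aligned sections.* The gate $\mathsf H\otimes\mathsf H$ permutes the four Bell states up to signs. In each Bell state, the computational value of either qubit determines that of the other.

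Let $\delta_{t\ell}$ be the constant in Eq. (3). Pair pad qubit $t$ of use $\pi_t(\ell)$ with hint qubit $t$ of use $\ell$. On this pair, take the Bell basis rotated by $I\otimes\mathsf H^{\delta_{t\ell}}$. Let $\{|\phi_\theta\rangle\}$ be the product of these bases. By Eq. (3), $U_{x_u}|\phi_\theta\rangle$ is a product of Bell states up to a sign, for every $u$ and $\theta$.

Given $u$, $\theta$, and $b$, the amplitude $\langle\phi_\theta|U_{x_u}|a,b\rangle$ is therefore nonzero for only one $a$. The operators $(I\otimes\langle\phi_\theta|\otimes\langle j|)G$ form a Kraus representation of the decoder. Each keeps at most one term of Eq. (B1), so the decoder is IO.

*Unrestricted encoding.* Take any section of length one. Let the encoder first apply $\mathsf H^{\alpha(x_u)}$ to the register $s$, controlled on $u$, and let the decoder undo this gate after $G$. In Eq. (B1), the register $s$ and the pad qubits are then in a state proportional to
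$$
\bigl(\mathsf H^{\alpha(x_u)}\otimes\mathsf H^{\alpha(x_u)}\bigr)\sum_s(-1)^{\kappa\cdot s}|s\rangle|z\oplus s\rangle .
$$
This is a product of Bell states. Measuring all discarded qubits in the computational basis leaves a basis state, so this decoder is IO. ∎

### 2. Converse

Let $\phi$ be a pure state of $np$ pad qubits and $np$ hint qubits, and let $x\in\mathcal L^n$. Let $(\mathsf A,\mathsf B)$ have the distribution $|\langle a,b|U_x|\phi\rangle|^2$, and define
$$
H_\phi(x)=H(\mathsf A|\mathsf B).
$$

**Lemma 7 (Two choices of bases).** *For every $\phi$ and all $x,x'\in\mathcal L^n$,*
$$
H_\phi(x)+H_\phi(x')\ge-D(x,x').
$$

*Proof.* Let $P$ be the pad qubits on which $\alpha(x)$ and $\alpha(x')$ differ. Let $Q$ be the hint qubits on which $\beta(x)$ and $\beta(x')$ differ. The other hint qubits are measured in the same basis for both words. Call their outcome $O$.

Discarding pad outcomes and applying data processing gives $H_\phi(x)\ge S(\mathsf A_P|QO)$, and likewise for $x'$. The two bases on $P$ are mutually unbiased. By Eq. (A1), the sum is at least $|P|+S(P|QO)$. Since $O$ is classical, $S(P|QO)\ge-|Q|$. Finally, $|P|-|Q|=-D(x,x')$. ∎

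**Lemma 8 (A common state from an IO decoder).** *Consider an $n$-use code of dimension $M$ for $\mathcal N_{\mathfrak L}$ with an IO encoder and an IO decoder supplied with $|\Psi_N\rangle$. Suppose that $F_e\ge1-\eta$, where $0<\eta\le1/8$, and put $k=m+p$. Then $\log M\le nk+\log N+1$. Moreover, there are input strings $(x_i,s_i)$, $i\in[M]$, and a state $\phi$ such that:*

*(i) The pairs $(\mathsf u(x_i),s_i)$ are distinct on a set of at least $3M/4$ indices.*

*(ii) If $X=x_i$ for a uniformly random $i$, then*
$$
\frac1M\sum_iH_\phi(x_i)\le H(X)-nm+2(nk-\log M)+\log N+\delta, \tag{B2}
$$
*where $\delta=1+2\log(1/\eta)+4\eta\log M$.*

*Proof. Selecting codewords.* As in Ref. [1], the fidelity is an average over the incoherent branches of the encoder. Some normalized branch $\sum_ic_i|i\rangle|x_i,s_i\rangle$ therefore has fidelity $F\ge1-\eta$. Let $K_\theta$ be incoherent Kraus operators of the decoder. Define vectors on the Kraus index and $E^n$ by
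$$
|g_i\rangle=\sum_\theta|\theta\rangle\otimes\langle i|K_\theta\bigl(V^{\otimes n}|x_i,s_i\rangle\otimes|\Psi_N\rangle\bigr).
$$
Then $MF=\|\sum_ic_ig_i\|^2$. Also, $\|g_i\|^2\le1$ is the probability of decoding $i$ when codeword $i$ is sent.

Let $|e\rangle=\sum_\theta|\theta\rangle|e_\theta\rangle$ be the unit vector along $\sum_ic_ig_i$. The Cauchy–Schwarz inequality gives $MF\le\sum_i|\langle e|g_i\rangle|^2$. Consequently,
$$
\frac1M\sum_i|\langle e|g_i\rangle|\ge1-\eta,\qquad
\frac1M\sum_i\|g_i\|^2\ge1-\eta. \tag{B3}
$$
At least $(1-2\eta)M\ge3M/4$ indices have $\|g_i\|^2>1/2$. No two of them can have the same receiver state, which proves (i).

*Using incoherence.* Write the decoder's input basis as $|y\rangle|\kappa\rangle$, where $y=(u,z,b,j)$. The index $\kappa$ covers the Hadamard register and the coherent ancilla, and takes $N'=2^{np}N$ values. All entries of $|\hat s\rangle=\mathsf H^{\otimes np}|s\rangle\otimes|\Psi_N\rangle$ have modulus $N'^{-1/2}$. With $d_E=2^{n(2p+h)}$, define
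$$
q(i,\theta,y)=(Md_E)^{-1/2}\,\bigl|\langle i|K_\theta|y\rangle|\hat s_i\rangle\bigr|
$$
if $u=\mathsf u(x_i)$, and put $q(i,\theta,y)=0$ otherwise. By Eq. (2), $\sum q^2=M^{-1}\sum_i\|g_i\|^2$, which lies in $[1-\eta,1]$.

Each column of $K_\theta$ has at most one nonzero entry, so its $\ell_1$ norm equals its Euclidean norm. Hence
$$
\sum_iq(i,\theta,y)\le\frac{\sum_\kappa\|K_\theta|y,\kappa\rangle\|}{\sqrt{Md_EN'}}
\le\Bigl(\frac{\sum_\kappa\|K_\theta|y,\kappa\rangle\|^2}{Md_E}\Bigr)^{1/2}.
$$
The decoder preserves the trace and has input dimension $2^{nk}Nd_E$. Squaring and summing gives
$$
\sum_{\theta,y}\Bigl(\sum_iq(i,\theta,y)\Bigr)^2\le L:=\frac{2^{nk}N}{M}. \tag{B4}
$$
The left side is at least $\sum q^2\ge1-\eta$. This proves the bound on $\log M$ and shows that $L/\eta^2\ge1$.

*A short list for the codeword.* Let $(\mathsf I,\Theta,\mathsf A,\mathsf B,J)$ have the distribution
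$$
P(i,\theta,a,b,j)=\frac1M\,\bigl|\langle a,b,j|(U_{x_i}\otimes I)|e_\theta\rangle\bigr|^2 .
$$
Then $\mathsf I$ is uniform and independent of $(\Theta,J)$. Put $X=x_{\mathsf I}$, $Z=s_{\mathsf I}\oplus\mathsf A$, and $Y=(\mathsf u(X),Z,\mathsf B,J)$. For fixed $i$, the value $y$ determines $(a,b,j)$, so we may regard $P$ as a distribution on $(i,\theta,y)$. Expanding $\langle e|g_i\rangle$ with Eq. (2) and using Eq. (B3) gives
$$
\sum_{i,\theta,y}\sqrt{P(i,\theta,y)}\;q(i,\theta,y)\ge1-\eta .
$$

Let $\mathcal R$ be the event that $P(i|\theta,y)\le\eta^2/L$. Its contribution to this sum is at most
$$
\frac{\eta}{\sqrt L}\sum_{\theta,y}\sqrt{P(\theta,y)}\sum_iq(i,\theta,y)\le\eta,
$$
by the Cauchy–Schwarz inequality and Eq. (B4). The remaining terms contribute at most $\sqrt{1-P(\mathcal R)}$. Thus $P(\mathcal R)\le4\eta$. Outside $\mathcal R$, the index $\mathsf I$ lies in a list of at most $L/\eta^2$ values determined by $(\Theta,Y)$. Equation (A2) yields
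$$
H(\mathsf I|\Theta,Y)\le\log L+\delta. \tag{B5}
$$

*The hint predicts the pad.* The variable $Y$ is a function of $(X,\mathsf B,J,Z)$. Given $(\Theta,X)$, the pair $(\mathsf B,J)$ is independent of $\mathsf I$. The chain rule therefore gives
$$
\begin{aligned}
\log M-H(\mathsf I|\Theta,Y)=I(\mathsf I;Y|\Theta)
&\le H(X)+I(\mathsf I;Z|\Theta,X,\mathsf B,J)\\
&\le H(X)+np-H(\mathsf A|\mathsf B,J,\Theta,\mathsf I).
\end{aligned}
$$
Together with Eq. (B5) and $p=k-m$, this bounds $H(\mathsf A|\mathsf B,J,\Theta,\mathsf I)$ by the right side of Eq. (B2).

For $(\theta,j)$ of positive probability, let $\phi_{\theta j}$ be the normalized vector $(I\otimes\langle j|)|e_\theta\rangle$. Since $(\Theta,J)$ is independent of $\mathsf I$,
$$
H(\mathsf A|\mathsf B,J,\Theta,\mathsf I)=\sum_{\theta,j}P(\theta,j)\,\frac1M\sum_iH_{\phi_{\theta j}}(x_i).
$$
One of the states $\phi_{\theta j}$ therefore satisfies (ii). ∎

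*Proof of Proposition 5.* Put $k=m+rp$, and suppose that a rate $R>k-\varepsilon$ is achievable. Apply Lemma 8 to $\mathfrak L^{(r)}$ and to a sequence of codes achieving $R$, with $\eta=\max\{1-F_e,1/n\}$. Since $\log M=O(n)$, we have $\delta=o(n)$. Also, $H(X)\le nh$, $\log N\le nC$, and $k-R<1$. For large $n$, the right side of Eq. (B2) is thus at most $n(h+C+2)$.

At least half of the indices then satisfy $H_\phi(x_i)\le2n(h+C+2)$. At least $M/4$ of these lie in the set from part (i). Let $\mathcal C$ consist of their words $x_i$. There are $2^{nrp}$ possible strings $s_i$, so for large $n$,
$$
|\mathsf u(\mathcal C)|\ge\tfrac14M2^{-nrp}\ge2^{n(m-\varepsilon)}.
$$
Repeating the checks multiplies $D$ by $r$. With $D$ computed in $\mathfrak L$, Lemma 7 gives
$$
rD(x,x')\ge-4n(h+C+2)\ge-r\varepsilon n\qquad(x,x'\in\mathcal C).
$$
Hence $\mathcal C$ is $\varepsilon$-expanding, a contradiction. ∎

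### 3. The example

The equality in Eq. (5) follows from Proposition 4. For $\mathcal N_0$, apply Lemma 8 with $N=1$ to a reliable sequence of codes, choosing $\eta$ as above. Let $q_\ell$ be the fraction of codewords whose $\ell$th letter is one. Averaging Lemma 7 over two independent codewords gives
$$
\frac1M\sum_iH_\phi(x_i)\ge p\sum_\ell q_\ell(1-q_\ell).
$$
Moreover, $H(X)\le\sum_\ell h_2(q_\ell)$. The standard bound $h_2(q)\le2\sqrt{q(1-q)}$ implies $h_2(q)-pq(1-q)\le1/p$. Equation (B2) now gives
$$
2\log M\le2n(p+1)-n+n/p+o(n),
$$
which proves the inequality in Eq. (5).

## Appendix C: Proofs for subgroup tests

This appendix proves Proposition 6. The identity fixes every point, so adding the empty set to $\mathcal P$ does not change the test. We may therefore assume that $\mathcal P$ is nonempty.

### 1. The label system

A letter is a tuple
$$
x=\bigl(u,\ (v^g,c^g,\hat c^g)_{g\in\Gamma}\bigr),\qquad u,v^g\in\{0,1\}^3,\quad c^g,\hat c^g\in\{1,2,3\}.
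$$
We call $c^g$ and $\hat c^g$ *colors*, and put $F(x)=\{g:c^g=\hat c^g\}$. The alphabet $\mathcal L$ consists of the tuples satisfying
$$
F(x)\in\mathcal P,\qquad v^g=u\quad\text{for all }g\in F(x), \tag{C1}
$$
written as bit strings of a common length $h$. The visible part is $\mathsf u(x)=u$. This map is onto, and $m=3$.

The checks are listed below. They are included for all $g\in\Gamma$ and all indicated parameters. Square brackets around a statement denote its truth value, and $W$ is a positive integer chosen at the end.

| Type | $\alpha$ | $\beta$ | Parameters | Multiplicity |
|---|---|---|---|---|
| H1 | $[c^g=c]$ | $0$ | $c=1,2,3$ | $W$ |
| H1 | $[\hat c^g=c]$ | $0$ | $c=1,2,3$ | $W$ |
| H2 | $u_i$ | $v_i^g$ | $i=1,2,3$ | $Ww_{g,i}$ |
| L1 | $u_1\oplus u_i$ | $v_1^g\oplus v_i^g$ | $i=2,3$ | $2^\tau$ |
| L2 | $\bigoplus_{i\ne c^g}u_i$ | $\bigoplus_{i\ne\hat c^g}v_i^g$ | none | $2^\tau$ |
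| L3 | $u_1\oplus v_2^f$ | $v_1^g\oplus v_2^{fg}$ | $f,fg\in\Gamma$ | $2^\tau$ |

The checks of types L1, L2, and L3 are *light*. They are numbered consecutively by $\tau=0,1,\dots$, so their multiplicities are distinct powers of two.

To define $w_{g,i}$, number the pairs $(g,i)$ by $j=0,\dots,J-1$, where $J=3|\Gamma|$. Put $b=2J+1$ and $w_j=b^J+b^j$. For nonnegative integers $N_j$ and bits $\epsilon_j$, these weights satisfy
$$
\sum_jN_jw_j=\sum_j\epsilon_jw_j\quad\Longrightarrow\quad N_j=\epsilon_j\ \text{ for all }j. \tag{C2}
$$
Indeed, the common value is at most $2Jb^J$, so every $N_j$ is less than $b$. Reducing modulo $b^J$ and comparing digits proves the claim.

### 2. From an action to an aligned section

Suppose that all points of an action on $[n]$ pass. Every cycle of length at least two has a proper coloring with three colors. For each $g\in\Gamma$, we can thus choose $\chi^g:[n]\to\{1,2,3\}$ such that $\chi^g(\ell)=\chi^g(g\ell)$ exactly when $g\ell=\ell$.

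Given visible parts $u_1,\dots,u_n\in\{0,1\}^3$, define the letter at $\ell$ by
$$
u=u_\ell,\qquad v^g=u_{g\ell},\qquad c^g=\chi^g(\ell),\qquad\hat c^g=\chi^g(g\ell).
$$
Its set $F(x)$ is the set of elements of $\Gamma$ fixing $\ell$, so Eq. (C1) holds. Both sides of each H1 check are constant. For every other check, the value of $\beta$ at $\ell$ equals the value of $\alpha$ at $g\ell$. The section is aligned, which proves part (a).

### 3. From an expanding set to an action

Put $\varepsilon=W^{-4}$, and let $\mathcal C$ be an $\varepsilon$-expanding set of length $n$. Write $\Delta=n/W$. All constants in $O(\cdot)$ below are independent of $n$, $W$, and $\mathcal C$. They can be computed from $\Gamma$ and a fixed integer upper bound on the constant in Theorem B.

*Extension to all messages.* Let $\Omega=[n]\times\{1,2,3\}$. For each $\xi\in\{0,1\}^\Omega$, choose $x(\xi)\in\mathcal C$ whose visible part is closest to $\xi$. The set $\mathsf u(\mathcal C)$ has density at least $2^{-\varepsilon n}$. For uniform $\xi$, Eq. (A4) gives
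$$
\mathbb E\,d\bigl(\xi,\mathsf u(x(\xi))\bigr)\le2n/W^2. \tag{C3}
$$
We regard the components $u_{\ell,i}$, $v_{\ell,i}^g$ of $x_\ell(\xi)$, and the two sides of each check, as Boolean functions of $\xi$.

For a random string $\zeta$ independent of $\xi$, use the notation of Eq. (A3) to define
$$
\begin{aligned}
\Sigma&=\sum_\ell\ \sum_{\text{H1 checks}}\partial\,\alpha(x_\ell),\\
\Lambda&=\sum_{\ell,g,i}w_{g,i}\bigl(\partial v_{\ell,i}^g-\Pr[\zeta_{\ell,i}=1]\bigr),\\
\Lambda'&=\sum_{\ell,\tau}2^\tau\bigl(\partial\,\beta_\tau(x_\ell)-\partial\,\alpha_\tau(x_\ell)\bigr).
\end{aligned}
$$
The sum $\Sigma\ge0$ counts the H1 checks without multiplicity.

Both $\xi$ and $\xi\oplus\zeta$ are uniform. Equation (C3) therefore gives
$$
\sum_{\ell,i}\bigl|\partial u_{\ell,i}-\Pr[\zeta_{\ell,i}=1]\bigr|\le4n/W^2 .
$$
Taking the expectation of $D(x(\xi),x(\xi\oplus\zeta))\ge-\varepsilon n$, we obtain
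$$
W(\Lambda-\Sigma)+\Lambda'\ge-O(\Delta). \tag{C4}
$$
Since $|\Lambda'|=O(n)$, this implies
$$
\Lambda-\Sigma\ge-O(\Delta). \tag{C5}
$$
These inequalities hold for every distribution of $\zeta$, with the same constants. We use three kinds of distributions.

*Step 1: The copies are single bits, and the colors are constant.* Let the bits of $\zeta$ be independent and equal to one with probability $3/4$. This is the negatively correlated test familiar from the analysis of MAX-CUT [16]. The coefficient of $\hat f(S)^2$ in Eq. (A3) is zero for $S=\emptyset$, is $3/4$ for $|S|=1$, and lies in $[3/8,9/16]$ otherwise. Hence
$$
\tfrac34\Pr[f(\xi)\ne f(\xi')]\le\partial f\le\tfrac34-\tfrac3{16}\bigl(1-\mathbf W_1[f]\bigr),
$$
where $\xi'$ is an independent uniform string. In particular, $\Lambda\le0$, and Eq. (C5) gives
$$
\Sigma=O(\Delta),\qquad\sum_{\ell,g,i}\bigl(1-\mathbf W_1[v_{\ell,i}^g]\bigr)=O(\Delta).
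$$
By Theorem B, there are positions $\omega(\ell,g,i)\in\Omega$ and bits $\sigma(\ell,g,i)$ such that
$$
\sum_{\ell,g,i}\Pr\bigl[v_{\ell,i}^g\ne\xi_{\omega(\ell,g,i)}\oplus\sigma(\ell,g,i)\bigr]=O(\Delta). \tag{C6}
$$

The bound on $\Sigma$ shows that the colors of $x(\xi)$ and $x(\xi')$ differ at $O(\Delta)$ uses on average. Fix a value of $\xi'$ for which this holds on average over $\xi$. Denote the colors of $x_\ell(\xi')$ by $\chi_\ell^g$ and $\hat\chi_\ell^g$. By Eq. (C1),
$$
\{g:\chi_\ell^g=\hat\chi_\ell^g\}\in\mathcal P\qquad\text{for every }\ell. \tag{C7}
$$

*Step 2: The positions define permutations.* Let $N_{g,i}(\omega)$ count the uses $\ell$ with $\omega(\ell,g,i)=\omega$. Define the integers
$$
\nu(\ell',i')=\sum_{g,i}w_{g,i}\bigl(N_{g,i}(\ell',i')-[i=i']\bigr).
$$
They sum to zero over $\Omega$. Take $\zeta$ to be the deterministic indicator of $\{\omega:\nu(\omega)<0\}$. By Eq. (C6),
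$$
\Lambda=\sum_{\omega:\,\nu(\omega)<0}\nu(\omega)+O(\Delta).
$$
Equation (C5) now gives $\sum_\omega|\nu(\omega)|=O(\Delta)$. Thus $\nu$ vanishes at all but $O(\Delta)$ positions. Wherever it vanishes, Eq. (C2) gives $N_{g,i}(\ell',i')=[i=i']$ for all $(g,i)$.

It follows that $\omega(\cdot,g,i)$ maps all but $O(\Delta)$ uses injectively into $[n]\times\{i\}$. Extend this injection to a permutation $\pi_{g,i}$ of $[n]$. Define an *ideal word* $\tilde x(\xi)$ by
$$
\tilde u_{\ell,i}=\xi_{\ell,i},\qquad
\tilde v_{\ell,i}^g=\xi_{\pi_{g,i}(\ell),\,i}\oplus\sigma(\ell,g,i),
$$
with the constant colors $\chi_\ell^g,\hat\chi_\ell^g$. Its letters need not satisfy Eq. (C1), but the checks are still defined on them. Equation (C3) and Steps 1 and 2 show that
$$
\sum_\ell\Pr[x_\ell(\xi)\ne\tilde x_\ell(\xi)]=O(\Delta). \tag{C8}
$$

*Step 3: The two sides of each light check use the same pairs.* On the ideal word, each side of a light check equals $\xi_\omega\oplus\xi_{\omega'}$ up to a constant. The positions $\omega$ and $\omega'$ are distinct, because their second coordinates differ. As $\ell$ varies, the side $\alpha_\tau$ gives a set $\mathcal A_\tau$ of $n$ unordered pairs, and $\beta_\tau$ gives a set $\mathcal B_\tau$ of $n$ pairs. Each of these sets is a matching, since every $\pi_{g,i}$ is a permutation. For a pair $P$, put
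$$
\mu(P)=\sum_\tau2^\tau\bigl([P\in\mathcal B_\tau]-[P\in\mathcal A_\tau]\bigr).
$$
These integers sum to zero.

Let $\Pi$ be any matching on $\Omega$. Partition $\Omega$ into the pairs of $\Pi$ and the remaining singletons. Let $\zeta$ be constant on each part, with independent values that equal one with probability $3/4$. Every expectation in Eq. (A3) is then a nonnegative integer power of $-1/2$, and so is at least $-1/2$. Consequently, $\partial f\le3/4$ for *every* Boolean function. Thus $\Lambda\le0$ holds with no error term, and Eq. (C4) gives
$$
\Lambda'\ge-O(\Delta).
$$

The light multiplicities do not depend on $W$. By Eq. (C8), evaluating $\Lambda'$ on the ideal word therefore changes it by $O(\Delta)$. The parity of a pair in $\Pi$ never changes under $\zeta$, while that of any other pair changes with probability $3/8$. Hence
$$
\Lambda'=\tfrac38\sum_{P\notin\Pi}\mu(P)+O(\Delta)=-\tfrac38\sum_{P\in\Pi}\mu(P)+O(\Delta).
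$$
We conclude that $\sum_{P\in\Pi}\mu(P)\le O(\Delta)$ for every matching $\Pi$.

Apply this to the matchings $\{P\in\mathcal B_\tau:\mu(P)>0\}$, which together cover all pairs with positive $\mu$. Since $\mu$ sums to zero, $\sum_P|\mu(P)|=O(\Delta)$. If $\mu(P)=0$, uniqueness of binary expansions gives $[P\in\mathcal B_\tau]=[P\in\mathcal A_\tau]$ for every $\tau$. Therefore
$$
|\mathcal B_\tau\setminus\mathcal A_\tau|=O(\Delta)\qquad\text{for every light check }\tau. \tag{C9}
$$

*Step 4: The action.* Write $\pi\approx\pi'$ if two permutations differ at $O(\Delta)$ points, and put $\pi_g=\pi_{g,1}$. We apply Eq. (C9) to the three types of light checks in turn.

For L1, each pair in $\mathcal A_\tau$ lies within one use. This gives $\pi_{g,2}\approx\pi_{g,3}\approx\pi_g$.

For L2, the pair of $\mathcal B_\tau$ coming from $\ell$ then lies within use $\pi_g(\ell)$, apart from $O(\Delta)$ exceptions. It omits the position $\hat\chi_\ell^g$ of that use. The only pair of $\mathcal A_\tau$ in that use omits $\chi_{\pi_g(\ell)}^g$. Thus
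$$
\hat\chi_\ell^g=\chi_{\pi_g(\ell)}^g\qquad\text{for all but }O(\Delta)\text{ uses }\ell. \tag{C10}
$$

For L3, the pair $\{(\pi_{g,1}(\ell),1),(\pi_{fg,2}(\ell),2)\}$ belongs to $\mathcal A_\tau$ exactly when $\pi_{fg,2}(\ell)=\pi_{f,2}(\pi_{g,1}(\ell))$. Hence
$$
\pi_{fg}\approx\pi_f\pi_g\qquad\text{whenever }f,g,fg\in\Gamma .
$$
It follows that the identity element is assigned a permutation close to the identity, and that $\pi_{g^{-1}}\approx\pi_g^{-1}$. Define an action of the free group by letting each generator $g$ act as $\pi_g$. Since $\Gamma$ is a ball, induction on word length shows that every $g\in\Gamma$ satisfies $g\ell=\pi_g(\ell)$ for all but $O(\Delta)$ points.

It remains to compare fixed points with colors. If $\chi_\ell^g\ne\hat\chi_\ell^g$ and Eq. (C10) holds at $\ell$, then $\pi_g(\ell)\ne\ell$. Conversely, suppose that $\chi_\ell^g=\hat\chi_\ell^g$ but $\pi_g(\ell)\ne\ell$. Then $\tilde v_{\ell,1}^g$ and $\tilde u_{\ell,1}$ are independent uniform bits. The ideal letter violates Eq. (C1) with probability at least $1/2$, whereas $x_\ell(\xi)$ never does. By Eq. (C8), only $O(\Delta)$ uses have this property.

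All but $O(\Delta)$ points therefore satisfy
$$
\{g\in\Gamma:g\ell=\ell\}=\{g\in\Gamma:\chi_\ell^g=\hat\chi_\ell^g\},
$$
and these points pass by Eq. (C7). At most $K_\Gamma n/W$ points fail, where $K_\Gamma$ is computable from $\Gamma$. Choosing an integer $W>K_\Gamma/\lambda$ proves part (b). ∎

## Appendix D: Proofs of uncomputability

*Proof of Theorem 1.* Apply Theorem A to $\mathsf T$, and convert the resulting test as in Appendix A 1. Proposition 6 returns a label system $\mathfrak L$ and a number $\varepsilon$. If $\mathsf T$ halts, $\mathfrak L$ has an aligned section. Otherwise, it has no $\varepsilon$-expanding set of any length. Choose an even integer $r\ge4(h+C+2)/\varepsilon$, and put
$$
\mathcal N'=\mathcal N_{\mathfrak L^{(r)}},\qquad t=\lceil\gamma/\varepsilon\rceil,\qquad
\mathcal N=\mathcal N'^{\otimes t},\qquad k=t(m+rp).
$$

By Eq. (2), each entry of the Choi matrix of $\mathcal N'$ is a rational multiple of an entry of some $U_{x'}U_x$. Since $r$ is even, this matrix is a tensor product of identities and an even number of Hadamard gates. Its entries are rational, so $\mathcal N$ is rational.

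Proposition 4 and the additivity of $Q^{\mathrm{IO,all}}$ [1, Proposition 2] give $Q^{\mathrm{IO,all}}(\mathcal N)=k$. Tensor products of the one-use MIO code attain this rate. If $\mathsf T$ halts, the aligned section of $\mathfrak L$ is also aligned for $\mathfrak L^{(r)}$. Tensor products of the resulting exact IO code prove (a).

A sequence of codes of rate $R$ for $\mathcal N$ gives a sequence of rate $R/t$ for $\mathcal N'$, with no larger coherence supply. To obtain it, group the uses into blocks of $t$ and ignore the remainder. If $\mathsf T$ does not halt, Proposition 5 therefore gives
$$
Q_C^{\mathrm{IO,IO}}(\mathcal N)\le t\,Q_C^{\mathrm{IO,IO}}(\mathcal N')\le k-t\varepsilon\le k-\gamma .
$$
This proves (b). ∎

*Proof of Corollary 2.* Apply Theorem 1 with $\gamma>\gamma_0$. The proposed list would contain a number below $k$ exactly when $\mathsf T$ does not halt. Producing the list while simulating $\mathsf T$ would then decide the halting problem. An approximation within a fixed additive error gives such an upper bound after a constant is added. Finally, for these channels, $Q_C^{\mathrm{IO,IO}}=Q^{\mathrm{IO,all}}$ holds exactly when $\mathsf T$ halts. ∎

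*Proof of Corollary 3.* A channel is IO exactly when its Choi matrix is a sum of positive semidefinite matrices $J_\varphi$, one for each function $\varphi$ from the input basis to the output basis, with $J_\varphi$ supported on $\operatorname{span}\{|x\rangle|\varphi(x)\rangle\}_x$. For a rational channel, the existence of an exact IO code of given length and dimension is thus a finite system of polynomial conditions over the reals. It is decidable by Tarski's theorem.

Take the channels of Theorem 1 with $C=0$ and $\gamma=1$. Exact codes can be repeated, so an exact IO code of rate $k$ exists if and only if $\mathsf T$ halts. If $f(\dim A,\dim B)$ always bounded the length of the shortest such code, testing all lengths up to this bound would decide the halting problem. ∎
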